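\documentclass[10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\lh}{\hat\ell}

\title{Nominal model predictive control with preview: large forecast revisions made with notice, and a sharp disturbance threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nominal model predictive control of a reachable linear system with a disturbance forecast, hard state and input constraints, and a strictly convex stage cost. We show that the limit on the step-to-step change of the forecast can be dropped for every entry except the first $d$ and the last, where $d$ does not depend on the horizon $N>d$. The first $d$ entries must be unchanged or, for polytopic constraints, change slightly without forcing a violation within $d$ steps. Each forecast must admit a strictly feasible trajectory whose cost is below an explicit threshold. For quadratic costs, it suffices that this trajectory stays within a fraction $r<2/(1+\sqrt\nu)$ of the distance from the target to the constraints, where $\nu$ is the reachability index. This constant cannot be increased.
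\end{abstract}

\section{Introduction}

Nominal model predictive control (MPC) plans as though its model were exact and relies on feedback to deal with the rest. How much uncertainty this absorbs is the question of inherent robustness. The answer can be none~\cite{GMT04}, and hard state constraints are a principal difficulty: general positive results dispense with them~\cite{YRCA14,ABRR17} or allow them to be violated~\cite{KZ22}.

When the model contains a \emph{forecast} of the disturbance, uncertainty arrives as revisions of that forecast. Baldivieso Monasterios and Trodden~\cite{BT19} proposed a nominal controller for this setting. Their Theorem~1 states that a sublevel set of the value function is invariant, and that a smaller one is reached in finite time, provided that the revision of the \emph{whole} forecast is small at each step. The tolerance is defined through a modulus of continuity of the value function, and so depends on the horizon. It treats a revision of the distant future in the same way as a revision of the next sample.

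Subsequent work has taken other routes. Fang and Chen~\cite{FC22} construct terminal ingredients for a disturbance that is known over the horizon. Liu and Ozay~\cite{LO23} quantify how exact preview enlarges robust control invariant sets, and keep MPC feasible by means of constraints based on such sets. Lin \emph{et al.}~\cite{LHQ22} obtain regret bounds in which distant forecast errors count less. With constraints, they need regularity conditions on those that are active near the offline optimal trajectory, and terminal targets close to that trajectory. For undisturbed systems, long horizons and turnpike properties are known to give recursive feasibility~\cite{BGW14,FB15}; a time-varying turnpike theory is developed in~\cite{GP20}.

In this paper we ask when the controller of~\cite{BT19}, with no constraint tightening, tolerates \emph{large} revisions that are made with enough notice. Notice alone does not suffice. An optimal plan may use up all of the available control authority, and then news about the distant future cannot be acted upon, however early it arrives.

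Our main contribution is a sharp threshold below which this does not happen. We assume that the stage cost is strictly convex, and that each forecast admits some strictly feasible trajectory whose average or peak cost is below an explicit fraction of the cost of touching a constraint. Theorem~\ref{thm:main} then gives recursive feasibility and finite-time entry into a fixed sublevel set of a relative value function. Rate limits are needed only on the first $d$ entries of the forecast and on the last, which defines the target. Revisions of the first $d$ entries are covered only for polytopic constraints, and must not make a violation within $d$ steps unavoidable. The horizon must exceed $d$, but no constant depends on it. The required notice is logarithmic in the initial feasibility margin (Corollary~\ref{cor:region}). With a suitable cost, and forecasts that end in zeros, the result covers any fraction less than one of a disturbance set that a clairvoyant controller can handle (Corollary~\ref{cor:clair}). Theorem~\ref{thm:sharp} shows that neither the average nor the peak threshold can be raised. We know of no earlier threshold of this kind.

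Two of our tools are borrowed. Relative value functions come from average-cost dynamic programming~\cite{Put94}. Moving away from the boundary by convex combination, and joining trajectories where they come close, are familiar from~\cite{BGW14,Gru13}.

Section~\ref{sec:setup} describes the controller. Section~\ref{sec:plans} introduces the threshold and derives properties of optimal plans, and Section~\ref{sec:main} contains the main results. Sections~\ref{sec:ex} and~\ref{sec:conc} give examples and conclusions. Proofs are in the Appendix.

\emph{Notation and basic definitions}: $|\cdot|$ is the Euclidean norm, and $|\cdot|_\infty$ is its maximum over a sequence. Time intervals $I=[i,j)$ consist of integers, and $|I|=j-i$. A C-set is compact, convex and contains the origin; a PC-set has the origin in its interior. A \emph{gauge} $\|\cdot\|$ is a finite sublinear function that is positive away from the origin, that is, a possibly asymmetric norm. We use Hoffman's bound~\cite{Hof52}: given matrices $E,G$, there is a $C$ such that, whenever $\{y:Ey=e,\ Gy\le f\}$ is nonempty, its distance from any $y$ is at most $C(|Ey-e|+|(Gy-f)_+|)$.

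\section{Problem setup and controller}\label{sec:setup}

\subsection{System and forecasts}

The system and its constraints are
\begin{equation*}
x^+=Ax+Bu+w,\qquad y\triangleq(x,u)\in\mbb Y\triangleq\mbb X\times\mbb U,
\end{equation*}
with $x\in\mbb R^n$ and $u\in\mbb R^m$. At each time the controller knows $x$ and a forecast
\begin{equation*}
\mb w=\{w(0),\dots,w(N-1)\}\in\mc W\triangleq\mbb W^{N-1}\times\mbb W_f,
\end{equation*}
whose first entry is the disturbance acting at that time. We write $w_f=w(N-1)$. If the next forecast is $\mb w^+$, the \emph{revision} is $\Delta\mb w=\mb w^+-\tilde{\mb w}$, where $\tilde{\mb w}=\{w(1),\dots,w(N-1),w(N-1)\}$.

\begin{assumption}[System and constraints]\label{as:sys}
$\mbb X$ and $\mbb U$ are PC-sets, and $\mbb W_f\subseteq\mbb W$ are C-sets. The pair $(A,B)$ is reachable; $\nu$ is the least integer for which $[B\ AB\ \cdots\ A^{\nu-1}B]$ has rank $n$.
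\end{assumption}

A \emph{$\mb w$-path} on $[i,j)$ is a sequence $y_t=(x_t,u_t)$, $i\le t<j$, together with an end state $x_j$, such that $x_{t+1}=Ax_t+Bu_t+w(t)$. Paths add and scale along with their disturbances. A path is \emph{admissible} if every $y_t$ is in $\mbb Y$. The \emph{slack} $s(y)$ of $y\in\mbb Y$ is its distance to $\partial\mbb Y$, which is a concave function of $y$. A path \emph{has slack} $\sigma$ if it is admissible and $s(y_t)\ge\sigma$ for all $t$. A \emph{$\sigma$-window} of a sequence in $\mbb Y$ is a run of $\nu$ consecutive times at which $s(y_t)\ge\sigma$.

\subsection{The nominal controller}

Following~\cite{BT19}, the costs and terminal set are centred on a target $y_f=(x_f,u_f)$ that is linear in $w_f$ and satisfies $x_f=Ax_f+Bu_f+w_f$. A \emph{plan} for $\mb w$ is an admissible $\mb w$-path on $[0,N)$ with $x_N-x_f\in\bar{\mbb X}_f$. Its cost is
\begin{equation*}
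\bar V_f(x_N-x_f)+\sum_{t=0}^{N-1}\ell(y_t;\mb w),\qquad \ell(y;\mb w)\triangleq\bar\ell(y-y_f).
\end{equation*}
Let $V_N^0(x;\mb w)$ be the least cost of a plan from $x$, or $+\infty$ if there is none, and let $\mc Z_N$ be the set of pairs $(x,\mb w)\in\mbb R^n\times\mc W$ at which it is finite. The controller applies the first input of any optimal plan.

\begin{assumption}[Costs and terminal ingredients]\label{as:cost}
The function $\bar\ell\colon\mbb R^{n+m}\to\mbb R_+$ is strictly convex, $\bar V_f\colon\mbb R^n\to\mbb R_+$ is continuous, and both vanish at the origin. The set $\bar{\mbb X}_f$ is a PC-set, and $y_f\in\operatorname{int}\mbb Y$ for all $w_f\in\mbb W_f$. For each $x\in\bar{\mbb X}_f$ there is a $u$ such that $(x,u)+y_f\in\mbb Y$ for all $w_f\in\mbb W_f$, $Ax+Bu\in\bar{\mbb X}_f$, and
\begin{equation*}
\bar V_f(Ax+Bu)+\bar\ell(x,u)\le\bar V_f(x).
\end{equation*}
\end{assumption}

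Apart from strict convexity, which holds for positive definite quadratic costs, these conditions are part of the design in~\cite{BT19}.

\subsection{Issues that arise from large revisions}

Two features of the usual Lyapunov argument have to change.
\begin{itemize}
\item \emph{Feasibility must be proved.} The proof of \cite[Thm.~1]{BT19} applies continuity of $V_N^0$ on $\mc Z_N$ at the pair $(x^+,\mb w^+)$, which presupposes that this pair is feasible. Section~\ref{sec:near} shows that it need not be, even for arbitrarily small revisions. We do not use that theorem.
\item \emph{The value function need not be small.} For a persistently varying forecast, $V_N^0$ can be of order $N$ at every state, and one revision can change it by as much. We work instead with the \emph{excess cost}
\begin{equation*}
h(x;\mb w)\triangleq V_N^0(x;\mb w)-\min_{x'}V_N^0(x';\mb w).
\end{equation*}
Since $0\le h\le V_N^0$, its sublevel sets contain those of $V_N^0$. The two functions agree for constant forecasts.
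\end{itemize}

\section{A condition on the forecasts and its consequences}\label{sec:plans}

\subsection{The threshold}

Let $b(\mb w)\triangleq\min_{y\in\partial\mbb Y}\ell(y;\mb w)$ be the cost of touching a constraint. By compactness, $b(\mb w)\ge b_0$ for some $b_0>0$. For $a>1$, let $c_a=(a-1)^{a-1}/a^a$, and let $r^*=r^*(\nu,a)$ be the root in $(0,1]$ of
\begin{equation}\label{eq:rstar}
r+(\nu-1)c_ar^a=1 .
\end{equation}
In particular, $r^*(\nu,2)=2/(1+\sqrt\nu)$.

\begin{assumption}[Class of forecasts]\label{as:load}
The forecasts lie in a set $\mc F\subseteq\mc W$. There are $\varepsilon,r>0$ and $H_0\ge0$ such that each $\mb w\in\mc F$ has a plan $y^\circ$, from some initial state, with slack $\varepsilon$. Moreover, one of the following holds for all of these plans.
\begin{itemize}
\item[(A)] \emph{Average cost}: $r<1$ and, for every interval $I\subseteq[0,N)$,
\begin{equation}\label{eq:A}
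\sum_{t\in I}\ell(y^\circ_t;\mb w)\le H_0+r\,b(\mb w)\,|I|/\nu .
\end{equation}
\item[(P)] \emph{Peak cost}: $\bar\ell=\|\cdot\|^a$ for a gauge and some $a>1$, $r<r^*(\nu,a)$ and, for all $t$,
\begin{equation}\label{eq:P}
\ell(y^\circ_t;\mb w)\le r^a\,b(\mb w).
\end{equation}
\end{itemize}
\end{assumption}

We call $y^\circ$ the \emph{reference plan}. It may depend on the entire forecast, and the controller never computes it. Nothing is assumed about which constraints are active in the optimal plans.

From here until Section~\ref{sec:sharp}, Assumptions~\ref{as:sys}--\ref{as:load} are in force unless stated otherwise. Constants may depend on the system, the sets, the costs and $(\varepsilon,r,H_0)$. They do not depend on $N$ or on the forecast, except where we say so.

\subsection{Correcting and merging paths}

Let $\lh$ bound the stage cost on $\mbb Y$ and $\bar V_f$ on $\bar{\mbb X}_f$. Choose $L$ and $D$ such that, for all $y,y'\in\mbb Y$,
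\begin{gather*}
|\ell(y;\mb w)-\ell(y';\mb w')|\le L\bigl(|y-y'|+|w_f-w_f'|\bigr),\\
|y-y'|\le D,\qquad |[A\ B](y-y')|\le D .
\end{gather*}
By reachability there is a $\Gamma\ge1$ such that, for any states $\xi,\xi'$, we can fix a $\mb 0$-path of length $\nu$ from $\xi$ to $\xi'$ with
\begin{equation}\label{eq:transfer}
\sum\nolimits_t|y_t|\le(\Gamma/\nu)(|\xi|+|\xi'|).
\end{equation}
We call it the \emph{transfer} from $\xi$ to $\xi'$.

\begin{lemma}[Correction and merging]\label{lem:merge}
(i) If $|\mb v|_\infty\le\delta$, there is a $\mb v$-path $c$ from the state $0$ with $|c_t|\le\Gamma\delta$, where $c_t$ depends only on $v(j)$, $j<t$.

(ii) Let $\sigma,\kappa\in(0,D]$ and
\begin{equation*}
T=T(\sigma,\kappa)\triangleq\nu\left(1+\left\lceil\frac{\log(2\Gamma D/\sigma)}{\log(1+\kappa/(2\Gamma D))}\right\rceil\right).
\end{equation*}
Let $p,q$ be admissible $\mb w$-paths of length $T$, where $q$ has slack $\kappa$. If $p$ begins with a $\sigma$-window, there is a $\mb w$-path of length $T$ from the initial state of $p$ to the end state of $q$. If $p$ ends with a $\sigma$-window, there is one from the initial state of $q$ to the end state of $p$. Both have slack $\sigma\kappa/(4\Gamma D)$.
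\end{lemma}

\subsection{Optimal plans leave the constraints regularly}

A sequence with no window comes close to a constraint at least once in every $\nu$ steps. Assumption~\ref{as:load} makes this wasteful.

\begin{lemma}[Saving over an interval without windows]\label{lem:drift}
There are $\theta\in(0,1]$, $\eta\in(0,\varepsilon]$, $g>0$ and $H\ge0$ with the following property. If $\mb w\in\mc F$, and $y$ is any sequence in $\mbb Y$ on an interval $I\subseteq[0,N)$ that has no $\eta$-window, then
\begin{equation*}
\sum_{t\in I}\bigl[\ell(y_t;\mb w)-\ell((1-\theta)y_t+\theta y_t^\circ;\mb w)\bigr]\ge g|I|-H .
\end{equation*}
\end{lemma}

We fix these four constants.

\begin{lemma}[Comparison between windows]\label{lem:comp}
For each $\sigma>0$ there is a $C(\sigma)$ with the following property. Let $p$ be an optimal plan from $x$ for $\mb w\in\mc F$. Let $I\subseteq[0,N)$ be an interval that begins with an $\eta$-window of $p$, and either ends with one or ends at $N$. Then every $\mb w$-path $q$ on $I$ with slack $\sigma$ satisfies
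\begin{equation*}
\sum_{t\in I}\ell(p_t;\mb w)\le\sum_{t\in I}\ell(q_t;\mb w)+C(\sigma).
\end{equation*}
If $I$ begins at $0$, the first window is not needed, provided that $h(x;\mb w)$ is added to the right-hand side.
\end{lemma}

The excess cost therefore measures how long a plan must wait for its first window.

\begin{proposition}[Windows and excess cost]\label{prop:win}
Let $\mb w\in\mc F$.

(i) There is an integer $\Lambda$ such that every optimal plan from $x$ has an $\eta$-window in each interval $[i,i+\Lambda)\subseteq[0,N)$ with $i\ge h(x;\mb w)/g$.

(ii) For $\sigma\in(0,\varepsilon]$ let $T_\sigma=T(\sigma,\varepsilon/2)$, $\delta_\sigma=\sigma\varepsilon/(8\Gamma^2D)$ and
\begin{equation*}
\alpha_\sigma=\bigl(T_\sigma+T(\eta,\varepsilon)+\Lambda\bigr)\lh .
\end{equation*}
Suppose that $N\ge T_\sigma$, and that an admissible $\mb w'$-path of length $T_\sigma$ from $x$ begins with a $\sigma$-window, where $|w'(t)-w(t)|\le\delta_\sigma$ for $t<T_\sigma$. Then $(x,\mb w)\in\mc Z_N$ and $h(x;\mb w)\le\alpha_\sigma$.
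\end{proposition}

\section{Feasibility, stability and inherent robustness under revised forecasts}\label{sec:main}

\subsection{A single revision}

A distant revision may change $V_N^0$ greatly. The next result shows that it can hardly increase the \emph{difference} between the values at the successor state and at a comparison state. Let $\tilde V(\xi;\mb w)$ be the optimal cost-to-go from the state $\xi$ at stage $1$ of the problem with forecast $\mb w$.

\begin{proposition}[Exchange of tails]\label{prop:ex}
For each $e>0$ there is an $M$ such that, for each $\bar\beta\ge0$ and each integer $d_1\ge M+\bar\beta/g$, there is a $\delta_1>0$ with the following property. Let $N>d_1$ and $\mb w,\mb w^+\in\mc F$, and suppose that
\begin{enumerate}
\item $|\Delta w(i)|\le\delta_1$ for $i<d_1$ and for $i=N-1$;
\item $\mbb Y$ is a polytope, or $\Delta w(i)=0$ for $i<d_1$;
\item $h(x;\mb w)\le\bar\beta$, $h(\xi;\mb w^+)\le\bar\beta$, and $x^+$ is the successor of $x$ in an optimal plan for $\mb w$;
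\item there are an admissible $\mb w^+$-path from $x^+$ and an admissible $\tilde{\mb w}$-path from $\xi$, both of length $d_1$.
\end{enumerate}
Then
\begin{multline}\label{eq:ex}
V_N^0(x^+;\mb w^+)+\tilde V(\xi;\mb w)\\
\le\tilde V(x^+;\mb w)+V_N^0(\xi;\mb w^+)+e<\infty .
\end{multline}
\end{proposition}

\subsection{Persistent revisions}

\begin{assumption}[Revisions with notice $d$ and tolerance $\delta$]\label{as:rev}
At every step, $\mb w^+\in\mc F$ and
\begin{enumerate}
\item[(i)] $|\Delta w(i)|\le\delta$ for $i<d$ and for $i=N-1$;
\item[(ii)] either $\Delta w(i)=0$ for all $i<d$, or $\mbb Y$ is a polytope and some admissible $\mb w^+$-path of length $d$ starts from $x^+$.
\end{enumerate}
\end{assumption}

Entries $d,\dots,N-2$ may thus be rewritten arbitrarily within $\mc F$ at every step. The condition on the last entry is void if $\mbb W_f=\{0\}$. The existence of the path in (ii) is necessary for feasibility of the new problem. It holds, with the old inputs, whenever the planned states $x_1,\dots,x_d$ are at least $\delta\sum_{j<d}|A^j|$ from $\partial\mbb X$.

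\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:sys}--\ref{as:load} hold. There are constants $d_0,\alpha,K>0$ and, for each $\beta\ge0$, an integer $d\le d_0+\beta/g$ and a $\delta>0$, none of which depends on $N$, such that the following is true. Let $N>d$, $\mb w(0)\in\mc F$ and $h(x(0);\mb w(0))\le\beta$, and let the revisions satisfy Assumption~\ref{as:rev}. Then every optimal control problem is feasible, the constraints hold at all times, and $h_k\triangleq h(x(k);\mb w(k))$ satisfies
\begin{equation}\label{eq:main}
h_k\le\alpha+\max\{0,\;h_0-k/K\},\qquad k\ge0 .
\end{equation}
In particular, $h_k\le\alpha$ for all $k\ge K\beta$.
\end{theorem}

For forecasts in $\mc F$, the admissible initial conditions fill the feasible set up to any prescribed margin.

\begin{corollary}[Region of attraction]\label{cor:region}
There is a $C$ such that $h(x;\mb w)\le C(1+\log(1/\sigma))$ whenever $\sigma\in(0,1)$, $\mb w\in\mc F$ and $(x,\mb w)\in(1-\sigma)\mc Z_N$. Theorem~\ref{thm:main} therefore applies to all such initial pairs with $d=O(1+\log(1/\sigma))$, for every $N>d$.
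\end{corollary}

Since $r^*(\nu,a)\to1$ as $a\to\infty$, the threshold can be brought arbitrarily close to the limit that applies to every controller.

\begin{corollary}[Approaching the clairvoyant limit]\label{cor:clair}
Suppose only that Assumption~\ref{as:sys} holds, with $\mbb W_f=\{0\}$, and that for some $\tau\in(0,1)$ every finite sequence in $\tau^{-1}\mbb W$ has an admissible path. Then there are ingredients satisfying Assumption~\ref{as:cost}, and an integer $N_0$, such that $\mc F=\mbb W^{N-N_0}\times\{0\}^{N_0}$ satisfies Assumption~\ref{as:load}(P) for all $N\ge N_0$, with the same $\varepsilon$ and $r$.
\end{corollary}

With these ingredients, $N>d+N_0$ and $h_0\le\beta$, it suffices that the first $d+1$ entries of each forecast in $\mc F$ be exact. The constraints then hold for every disturbance sequence in $\mbb W$.

When all entries of the revisions are small, we also recover convergence to a small sublevel set of $V_N^0$ itself, as in~\cite{BT19}. Once feasibility is known, this follows by standard arguments.

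\begin{proposition}[Small revisions]\label{prop:small}
Suppose Assumptions~\ref{as:sys} and~\ref{as:cost} hold, $\mbb Y$ and $\bar{\mbb X}_f$ are polytopes, and $\bar\ell$ and $\bar V_f$ are $a$-th powers of gauges, $a>1$. For each $N$ there is a $C_N$ such that, along every closed loop that remains feasible,
\begin{equation*}
\limsup_{k\to\infty}V_N^0(x(k);\mb w(k))\le C_N\limsup_{k\to\infty}|\Delta\mb w(k)|_\infty^a .
\end{equation*}
\end{proposition}

\begin{remark}[Comparison with the rate-limited result]
Assumption~\ref{as:load} is mild in the regime of~\cite{BT19}, where each forecast has a plan of total cost at most $\beta$. Suppose each also has a plan with slack $\varepsilon_0$. Mixing the two, with weight $\kappa=b_0/(2\nu\lh)$ on the latter, gives (A) with $H_0=\beta$, $r=1/2$ and $\varepsilon=\kappa\varepsilon_0$. Our assumption also admits forecasts whose cost grows linearly with $N$. On the other hand, we require strict convexity and $N>d$, and \eqref{eq:main} permits an overshoot of $\alpha$ instead of asserting invariance of a sublevel set. The values of $d_0$ and $\delta$ given by the proof are conservative.
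\end{remark}

\subsection{Sharpness of the threshold}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $\nu\ge1$ and $a>1$. Let $r>1$ in case (A), or $r>r^*(\nu,a)$ in case (P). There are a system satisfying Assumption~\ref{as:sys} with index $\nu$, box constraints and $\mbb W_f=\{0\}$, a strictly convex cost $\bar\ell=\|\cdot\|^a$ (quadratic if $a=2$), a state $x$, and constants $\varepsilon,H_0,\beta>0$ with the following property. For all terminal ingredients satisfying Assumption~\ref{as:cost}, all $d\ge1$ and $\delta>0$, and all sufficiently large $N$, there are $\mb w,\mb w^+\in\mc W$ such that
\begin{enumerate}
\item both have plans with slack $\varepsilon$ that satisfy \eqref{eq:A} in case (A), or \eqref{eq:P} in case (P);
\item $h(x;\mb w)\le\beta$;
\item $\Delta\mb w$ has one nonzero entry, of norm at most $\delta$, with index between $d$ and $N-2$;
\item the closed-loop successor $x^+$ satisfies $(x^+,\mb w^+)\notin\mc Z_N$.
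\end{enumerate}
\end{theorem}

Below the threshold, then, finite notice makes every revision within $\mc F$ of the intermediate entries harmless. Above it, there are systems for which no notice and no tolerance work for all horizons. The case of equality is not decided here.

\section{Illustrative examples}\label{sec:ex}

In all three examples, $\mbb W_f=\{0\}$ and $\bar\ell(y)=|y|^2$.

\subsection{The double integrator}

The example of~\cite{BT19} has $\nu=2$ and
\begin{equation*}
x^+=\begin{bmatrix}1&1\\0&1\end{bmatrix}x+\begin{bmatrix}0.5\\1\end{bmatrix}u+\begin{bmatrix}1\\1\end{bmatrix}\omega,
\end{equation*}
with $\mbb X=[-10,10]^2$, $\mbb U=[-3,3]$ and $|\omega|\le\bar\omega=2$. With our choice of $\mbb W_f$, we have $b=9$. Given any forecast, set $\omega_N=0$ and
\begin{equation*}
x_t^\circ=-\bigl(\tfrac14,\tfrac12\bigr)\omega_t,\qquad u_t^\circ=-\tfrac12(\omega_t+\omega_{t+1}).
\end{equation*}
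Substitution shows that this is a plan with slack $1$ and stage cost at most $21\bar\omega^2/16$. Hence \eqref{eq:P} holds with $r=\sqrt{7/12}\approx0.764$, whereas $r^*\approx0.828$. Theorem~\ref{thm:main} applies with $\mc F=\mc W$: the intermediate entries may jump across the whole disturbance set at every step. With a higher-order cost, Corollary~\ref{cor:clair} covers every $\bar\omega<3$. For $\bar\omega>3$, a constant disturbance defeats every controller.

\subsection{The notice must grow linearly with $\beta$}

Let $x^+=2x+u+w$, with $|x|\le2$, $|u|\le1$ and $|w|\le\frac12$. The plans $y_t^\circ=(0,-w(t))$ give (P) with $r=\frac12$ and $\mc F=\mc W$. Take $N\ge d+3$, $\mb w(0)=\mb0$ and $x(0)=1-2^{-d-3}$. The input $u=-1$ reaches the origin in $d+3$ steps, so $h_0\le2(d+3)$.

For any admissible input, $1-x^+\le2(1-x)-w$. The single revision $\Delta w(d)=\frac12$ therefore forces the predicted state at time $d+2$ to be at least $1$, and it remains so afterwards. Every state in $\bar{\mbb X}_f$ can be steered asymptotically to the origin, so the new problem is infeasible. Thus the linear dependence of $d$ on $\beta$ in Theorem~\ref{thm:main} cannot be improved.

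\subsection{Revisions without notice}\label{sec:near}

Let $x_1^+=x_2+w$, $x_2^+=6x_3+u_1$ and $x_3^+=u_2$, with $\mbb X=[-1,1]^3$, $\mbb U=[-4,4]^2$ and $N\ge3$. Take $x(0)=(0,0,\frac12)$ and $\mb w(0)=\mb0$. This pair has a plan with slack $\frac12$, which begins with $u_1=-3$. The optimal plan, however, minimizes $2z^2+(z-3)^2$ over $z=x_2(1)$, and so has $z=1$. Any positive revision of the next disturbance then gives $x_1(2)>1$. Hence part (ii) of Assumption~\ref{as:rev} cannot be omitted, however small $\delta$ is.

\section{Conclusions}\label{sec:conc}

For nominal preview MPC with a strictly convex cost, and strictly feasible forecasts below an explicit cost threshold, only the first $d$ entries of the forecast and the last need to be restricted. The notice $d$ is independent of the horizon. In the worst case over systems, the threshold is sharp, and so is the linear growth of $d$ with the initial excess cost. Large changes of the last entry, which move the target of the whole problem, remain to be studied.

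\appendix

We omit the argument $\mb w$ of $\ell$ when it is clear, and write $x_t^p$ for the state of a path $p$.

\subsection{Proof of Lemma~\ref{lem:merge}}

For (i), associate with each time $j$ the sequence that is zero up to time $j$, follows the transfer from $v(j)$ to $0$ from time $j+1$, and is zero afterwards. Let $c$ be the sum of these sequences. At most $\nu$ of them are nonzero at any time, and each is bounded by $\Gamma\delta/\nu$.

For (ii), let $\lambda_0=0$ and
\begin{equation*}
\lambda_j=\min\Bigl\{1,\frac{\sigma}{2\Gamma D}\Bigl(1+\frac{\kappa}{2\Gamma D}\Bigr)^{j-1}\Bigr\},\quad j\ge1,
\end{equation*}
so that $\lambda_{T/\nu}=1$. Divide the interval into blocks of length $\nu$, numbered from $0$. On block $j$, whose end state is at time $t$, use $(1-\lambda_j)p+\lambda_jq$ plus the transfer from $0$ to $(\lambda_{j+1}-\lambda_j)(x_t^q-x_t^p)$. The blocks join to form a $\mb w$-path with the required ends.

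On block $0$ the convex combination has slack $\sigma$ and the transfer is bounded by $\sigma/2$. On block $j\ge1$ the corresponding numbers are $\lambda_j\kappa$ and $\lambda_j\kappa/2$. The resulting slack is at least $\min\{\sigma/2,\lambda_1\kappa/2\}=\sigma\kappa/(4\Gamma D)$.

For the second path, number the blocks from the end. On block $j$, now starting at time $t$, add instead the transfer from $(\lambda_{j+1}-\lambda_j)(x_t^q-x_t^p)$ to $0$. The estimates are the same. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Call $t$ \emph{tight} if $s(y_t)<\eta$, in which case $\ell(y_t)\ge b-L\eta$. Divide $I$ into $\lfloor|I|/\nu\rfloor$ blocks of length $\nu$ and a remainder. Each block contains a tight time.

In case (A), take $\theta=1$ and $\eta\le\varepsilon$ with $L\eta\le(1-r)b_0/2$. The sum is at least
\begin{equation*}
(b-L\eta)\Bigl(\frac{|I|}\nu-1\Bigr)-H_0-\frac{rb|I|}\nu\ge\frac{(1-r)b_0}{2\nu}|I|-\lh-H_0 .
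\end{equation*}

In case (P), let $\varphi(v)=v^{a-1}(v-r)$ for $v\ge0$. Its minimum is $-c_ar^a$, and it increases on $[r,\infty)$. Since $r<r^*$, we have $\varphi(1)>(\nu-1)c_ar^a$. Choose $\bar v\in(r,1)$ with
\begin{equation*}
\psi\triangleq\varphi(\bar v)-(\nu-1)c_ar^a>0 .
\end{equation*}
Let $v_t=(\ell(y_t)/b)^{1/a}$ and $v_t'=(1-\theta)v_t+\theta r$. At tight times $v_t^a\ge1-L\eta/b_0$, so we can fix $\theta\in(0,1)$ and $\eta\le\varepsilon$ small enough that $v_t'\ge\bar v$ at all tight times. By the triangle inequality and convexity of $v^a$, the summand at time $t$ is at least
\begin{equation*}
b\bigl(v_t^a-(v_t')^a\bigr)\ge ab\,(v_t')^{a-1}(v_t-v_t')=\frac{ab\theta}{1-\theta}\,\varphi(v_t').
\end{equation*}
Each block therefore contributes at least $g_0=ab_0\theta\psi/(1-\theta)$, and the remainder at least $-\nu\lh$. Take $g=g_0/\nu$ and $H=g_0+\nu\lh$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

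Let $\sigma'=\min\{\sigma,\eta\}$, $T=T(\sigma',\sigma')$ and $C(\sigma)=(2T+1)\lh$. The claim is immediate if $|I|<2T$.

Otherwise, build a plan as follows. Follow $p$ up to the start of $I$, merge into $q$ during the first $T$ steps of $I$ by Lemma~\ref{lem:merge}(ii), and follow $q$. During the last $T$ steps of $I$, merge back into $p$ if $I$ ends with a window, and then follow $p$. If instead $I$ ends at $N$, merge into $y^\circ$, whose end state satisfies the terminal constraint. The two merges and any change of terminal cost add at most $C(\sigma)$, so optimality of $p$ gives the claim.

If $I$ begins at $0$, start directly on $q$. The plan so obtained costs at least $\min_{x'}V_N^0(x';\mb w)=V_N^0(x;\mb w)-h(x;\mb w)$, which gives the last statement. \qed

\subsection{Proof of Proposition~\ref{prop:win}}

For (i), let $p$ be optimal and let $[i',j')\subseteq[0,N)$ be a maximal interval containing no $\eta$-window of $p$. By maximality, the interval $[\max\{i'-1,0\},\min\{j'+1,N\})$ begins with a window unless $i'=0$, and ends with one unless $j'=N$. Apply Lemma~\ref{lem:comp} on it to $q=(1-\theta)p+\theta y^\circ$, which has slack $\theta\varepsilon$, and apply Lemma~\ref{lem:drift} on $[i',j')$. This gives
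\begin{equation*}
g(j'-i')\le H+2\lh+C(\theta\varepsilon),
\end{equation*}
with $h(x;\mb w)$ added on the right if $i'=0$. Choose an integer $\Lambda>(H+2\lh+C(\theta\varepsilon))/g$. If an interval as in the statement had no window, its maximal extension would have either $i'>0$ and $j'-i'\ge\Lambda$, or $i'=0$ and $j'\ge h(x;\mb w)/g+\Lambda$. Both are impossible.

For (ii), let $c$ be the path of Lemma~\ref{lem:merge}(i) for $\mb w'-\mb w$ on $[0,T_\sigma)$. Then $|c_t|\le\sigma\varepsilon/(8\Gamma D)\le\varepsilon/2$, so $y^\circ+c$ is a $\mb w'$-path with slack $\varepsilon/2$. Merging the given path into it produces a $\mb w'$-path with slack $\sigma\varepsilon/(8\Gamma D)$. Subtracting $c$ leaves an admissible $\mb w$-path from $x$ to the state of $y^\circ$ at time $T_\sigma$. Continuing along $y^\circ$ gives a plan from $x$.

Let $T'=T(\eta,\varepsilon)$. If $N<T_\sigma+T'+\Lambda$, then $h\le V_N^0\le(N+1)\lh\le\alpha_\sigma$. Otherwise, let $p^*$ be a plan of least cost over all initial states. Its excess cost is zero, so by (i) it has a window $[j-\nu,j)$ within $[T_\sigma+T',T_\sigma+T'+\Lambda)$. Modify our plan by merging from $y^\circ$ into $p^*$ on $[j-T',j)$ and following $p^*$ thereafter. Its cost exceeds that of $p^*$ by at most $j\lh\le\alpha_\sigma$. \qed

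\subsection{Proof of Proposition~\ref{prop:ex}}

We use a common clock, on which the old problem occupies $[0,N)$ and the new one $[1,N+1)$. Their stage costs are $\ell$ and $\ell^+$, and $|\ell-\ell^+|\le L\delta_1$ on $\mbb Y$. Let $p$ be the given optimal plan from $x$, and let $q$ be an optimal plan from $\xi$ for $\mb w^+$.

\emph{Constants.} Choose $\zeta>0$ with $(1+2\Gamma)\zeta\le\eta$ and $4L(1+\Gamma)\zeta\le e$. By strict convexity and compactness there is an $\omega>0$, valid for all targets, such that the nonnegative function
\begin{equation*}
J(y,y')\triangleq\ell(y)+\ell(y')-2\ell\bigl(\tfrac12(y+y')\bigr)
\end{equation*}
is at least $\omega$ whenever $y,y'\in\mbb Y$ and $|y-y'|\ge\zeta$. Choose $\sigma\in(0,1)$ with $4LD\sigma\Lambda\le\omega/2$. Let $C'=C(\sigma\varepsilon/2)+2\Lambda\lh$, choose an integer $R\ge2$ with $R>4C'/\omega$, and set $M=R\Lambda+2$.

Given $d_1$, choose $\delta_1$ such that $(\Gamma+1)\delta_1\le\sigma\varepsilon/2$ and $d_1\delta_1\le\zeta$, and such that the following holds. On $[1,d_1+1)$ there are an admissible $\mb w^+$-path $p'$ from $x^+$ and an admissible $\mb w$-path $q'$ from $\xi$ with
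\begin{equation}\label{eq:repair}
\sum\nolimits_t|p_t'-p_t|\le\zeta,\qquad\sum\nolimits_t|q_t'-q_t|\le\zeta .
\end{equation}
If the forecasts agree on this interval, take $p'=p$ and $q'=q$. If $\mbb Y$ is a polytope, the two sets of admissible paths are polyhedra, and they are nonempty by hypothesis~4. Their defining matrices depend only on $d_1$, $(A,B)$ and $\mbb Y$. The paths $p$ and $q$ violate only the dynamic equations, each by at most $\delta_1$. Hoffman's bound then gives \eqref{eq:repair} for small $\delta_1$.

\emph{The plans come close at a window.} Let $I$ be the interval of length $R\Lambda$ that starts at $1+\lceil\bar\beta/g\rceil$, so that $I\subseteq[1,d_1)$. Divide it into $R$ blocks of length $\Lambda$. By Proposition~\ref{prop:win}(i), each block contains an $\eta$-window of $p$ and one of $q$.

Let $y^\circ$ be the reference plan for $\mb w$. On $I$, the path $\frac{1-\sigma}2(p+q)+\sigma y^\circ$ has slack $\sigma\varepsilon$, and its disturbance is within $\delta_1$ of each forecast. Lemma~\ref{lem:merge}(i) corrects it to a $\mb w$-path $\bar y$, and also to a $\mb w^+$-path $\bar y^+$. Both have slack $\sigma\varepsilon/2$ and are within $\sigma D+\Gamma\delta_1$ of $\frac12(p+q)$. Lemma~\ref{lem:comp}, applied between windows in the first and last blocks, gives
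\begin{align*}
\sum\nolimits_I\ell(p_t)&\le\sum\nolimits_I\ell(\bar y_t)+C',\\
\sum\nolimits_I\ell^+(q_t)&\le\sum\nolimits_I\ell^+(\bar y^+_t)+C'.
\end{align*}
Adding these and using the Lipschitz bound,
\begin{align*}
\sum\nolimits_IJ(p_t,q_t)&\le2C'+2L\bigl(\sigma D+(\Gamma+1)\delta_1\bigr)|I|\\
&\le2C'+4LD\sigma R\Lambda<R\omega .
\end{align*}
Hence $|p_t-q_t|<\zeta$ throughout some block. That block contains an $\eta$-window $[j,j+\nu)$ of $p$, on which both $p$ and $q$ have slack $\eta-\zeta\ge2\Gamma\zeta$.

\emph{Exchange.} From $x^+$, follow $p'$ on $[1,j)$. On $[j,j+\nu)$, follow $q$ plus the transfer from $x_j^{p'}-x_j^q$ to $0$, and then follow $q$ to its end. Since $|x_j^{p'}-x_j^q|\le2\zeta$, the sum of the norms along the transfer is at most $2\Gamma\zeta$. The result is thus a plan for $\mb w^+$. In the same way, following $q'$ and then $p$ gives a feasible continuation of the old problem from $\xi$ at stage~$1$.

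Compare the combined cost of these two paths with that of $q$ and of $p$ from stage~$1$, which is $V_N^0(\xi;\mb w^+)+\tilde V(x^+;\mb w)$. The repairs \eqref{eq:repair} add at most $2L\zeta$. Interchanging $\ell$ and $\ell^+$ on $[1,j)$ adds at most $2Ld_1\delta_1\le2L\zeta$. The transfers add at most $4L\Gamma\zeta$. The total is at most $e$, which proves \eqref{eq:ex}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Constants.} Let $T_0,\delta_0,\alpha_0$ be the constants of Proposition~\ref{prop:win}(ii) for $\sigma=\min\{\eta,\theta\varepsilon/2\}$. Let $e=g/4$, and take $M$ from Proposition~\ref{prop:ex}. Choose an integer $K\ge2$ with
\begin{equation}\label{eq:K}
gK/2\ge\alpha_0+\lh+g+H+1,
\end{equation}
and set $K'=K+T_0$ and $S=\alpha_0+K'(\lh+e)$. None of these depends on $\beta$. Now let
\begin{gather*}
\bar\beta=\max\{\beta,\alpha_0\}+S,\\
d_1=\max\{T_0,\lceil M+\bar\beta/g\rceil\},\qquad d=d_1+K'.
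\end{gather*}
Then $d\le d_0+\beta/g$, with $d_0=K'+T_0+M+1+(\alpha_0+S)/g$. Take $\delta_1$ from Proposition~\ref{prop:ex}, and choose $\delta\in(0,\delta_1]$ with
\begin{equation}\label{eq:delta}
T_0\delta\le\delta_0,\quad\Gamma K'\delta\le\varepsilon/2,\quad L(2+\Gamma)K'\delta\le g/4 .
\end{equation}

\emph{Claim.} If the loop is feasible up to time $k$ and $h_k\le\max\{\beta,\alpha_0\}$, then
\begin{enumerate}
\item[(a)] it is feasible, with $h_j\le h_k+S$, for $k\le j\le k+K'$;
\item[(b)] $h_j\le\max\{\alpha_0,h_k-1\}$ for some $j$ with $k<j\le k+K$.
\end{enumerate}

The claim yields times $0=k_0<k_1<\cdots$, at most $K$ apart, with $h_{k_i}\le\max\{\alpha_0,h_0-i\}$. If $k_i\le k<k_{i+1}$, then $i>k/K-1$ and $h_k\le h_{k_i}+S$. This proves \eqref{eq:main} with $\alpha=\alpha_0+S+1$.

To prove the claim, shift time so that $k=0$. Write $w(t|i)$ for the forecast issued at time $i$ of the disturbance at time $t$. Write $\ell_i$, $V_i$, $\tilde V_i$ and $p^i$ for the stage cost, value function, cost-to-go and chosen optimal plan at time $i$. Plans are indexed by absolute time, so the closed loop is $y_i=(x_i,u_i)=p_i^i$. Let $y^\circ$ be the reference plan at time $0$.

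\emph{A comparison trajectory.} Suppose that the loop is feasible up to time $i\le K'$. On $[0,d+1)$ define
\begin{equation*}
w^i(t)=w(t\,|\min\{t,i\}),
\end{equation*}
which consists of the realized disturbances followed by the current forecast. By Assumption~\ref{as:rev}(i), $|w^i(t)-w(t|0)|\le K'\delta$. Lemma~\ref{lem:merge}(i) corrects $y^\circ$ to a path $\hat y^i$ for $w^i$ with $|\hat y_t^i-y_t^\circ|\le\Gamma K'\delta\le\varepsilon/2$. Thus
\begin{equation*}
q^i\triangleq(1-\theta)p^i+\theta\hat y^i\quad\text{on }[i,d+1)
\end{equation*}
is a path for $w(\cdot|i)$ with slack $\theta\varepsilon/2$. Denote its states at times $i$ and $i+1$ by $\xi_i$ and $\xi_{i+1}$. This is consistent as $i$ increases. Indeed, $w^i$ and $w^{i+1}$ agree up to time $i$, so $\hat y^i_{i+1}=\hat y^{i+1}_{i+1}$, while $p^i$ and $p^{i+1}$ both have the state $x_{i+1}$ at time $i+1$.

\emph{Proof of (a).} Let $G_i=V_i(x_i)-V_i(\xi_i)$. Proposition~\ref{prop:win}(ii), applied to $q^0$, shows that $V_0(\xi_0)$ is finite. Clearly $G_0\le h_0$.

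Suppose that $i<K'$ and $h_0,\dots,h_i\le\bar\beta$. The part of $q^i$ from time $i+1$ has length $d-i>d_1\ge T_0$, and its disturbance is within $\delta$ of $w(\cdot|i+1)$. Proposition~\ref{prop:win}(ii) gives
\begin{equation}\label{eq:anchor}
h(\xi_{i+1};\mb w(i+1))\le\alpha_0 .
\end{equation}
Proposition~\ref{prop:ex} now applies with $x=x_i$ and $\xi=\xi_{i+1}$. The path required from $\xi$ is $q^i$. The path required from $x_{i+1}$ is $p^i$ if the first $d$ entries are unchanged, and is otherwise supplied by Assumption~\ref{as:rev}(ii). In particular, the problem at time $i+1$ is feasible. Combining \eqref{eq:ex} with
\begin{align*}
V_i(x_i)&=\ell_i(y_i)+\tilde V_i(x_{i+1}),\\
V_i(\xi_i)&\le\ell_i(q_i^i)+\tilde V_i(\xi_{i+1})
\end{align*}
gives $G_{i+1}\le G_i-[\ell_i(y_i)-\ell_i(q_i^i)]+e$. By \eqref{eq:anchor}, $h_{i+1}\le G_{i+1}+\alpha_0$. Summing, we obtain for $j=i+1$
\begin{equation}\label{eq:sum}
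h_j\le h_0+\alpha_0+je-\sum_{t<j}\bigl[\ell_t(y_t)-\ell_t(q_t^t)\bigr].
\end{equation}
The right-hand side is at most $h_0+S\le\bar\beta$. By induction, (a) and \eqref{eq:sum} hold for all $j\le K'$.

\emph{Proof of (b).} Suppose first that the closed loop has an $\eta$-window in $[1,K)$, starting at $j$. On $[j,j+T_0)$ the closed loop is an admissible path whose disturbance is within $T_0\delta\le\delta_0$ of $w(\cdot|j)$. Proposition~\ref{prop:win}(ii) gives $h_j\le\alpha_0$.

Otherwise, Lemma~\ref{lem:drift} applies to the closed-loop sequence on $[1,K)$, with the forecast issued at time $0$. Replacing $\ell_0$ by $\ell_t$, and $y_t^\circ$ by $\hat y_t^t$, changes each summand by at most $L(2+\Gamma)K'\delta\le g/4$. The term for $t=0$ in \eqref{eq:sum} is at least $-\lh$. Hence
\begin{equation*}
h_K\le h_0+\alpha_0+\tfrac{gK}4+\lh-g(K-1)+H+\tfrac{gK}4\le h_0-1
\end{equation*}
by \eqref{eq:K}. \qed

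\subsection{Proofs of Corollaries~\ref{cor:region} and~\ref{cor:clair}}

For Corollary~\ref{cor:region}, multiply a plan for $(x,\mb w)/(1-\sigma)$ by $1-\sigma$. The result is a plan for $(x,\mb w)$ with slack $\sigma'=\min\{\varepsilon,\sigma s(0)\}$. If $N\ge T_{\sigma'}$, Proposition~\ref{prop:win}(ii) gives $h\le\alpha_{\sigma'}$. Otherwise $h\le(N+1)\lh\le\alpha_{\sigma'}$. Finally, $\alpha_{\sigma'}=O(1+\log(1/\sigma))$ by the formula for $T$.

For Corollary~\ref{cor:clair}, scaling shows that every finite sequence in $\mbb W$ has a path in $\tau\mbb Y$. Fix $\tau'\in(\tau,1)$. Relative to the set $\tau'\mbb Y$, such a path and the zero path both have slack $(\tau'-\tau)s(0)$. Let $N_0$ be the corresponding merging time in Lemma~\ref{lem:merge}(ii), whose proof uses only Assumption~\ref{as:sys}. For $\mb w\in\mc F$, merge into the zero path during the last $N_0$ steps. This gives a path $y^\circ$ in $\tau'\mbb Y$ that ends at the origin. Relative to $\mbb Y$ it has slack $\varepsilon=(1-\tau')s(0)$.

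Let $\|y\|=\inf\{t>0:y\in t\mbb Y\}+\kappa|y|$, where $\kappa>0$ is such that $r\triangleq\tau'(1+\kappa D)<1$. For $a>1$, the function $\bar\ell=\|\cdot\|^a$ is strictly convex: equality in the convexity inequality forces two points to lie on the same ray and to have the same gauge. Moreover $b\ge1$ and $\|y_t^\circ\|\le r$, so \eqref{eq:P} holds. Since $c_a\le1/a$, we have $r<r^*$ once $a>(\nu-1)/(1-r)$.

For the terminal ingredients, choose $\Pi$ such that $\Phi=A+B\Pi$ is Schur. Take $\bar V_f(x)=\sum_{t\ge0}\bar\ell(\Phi^tx,\Pi\Phi^tx)$, and let $\bar{\mbb X}_f$ be a small $\Phi$-invariant ellipsoid. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

The $a$-th root of the cost is a sublinear, hence Lipschitz, function of the plan and $w_f$. The plans for $(x,\mb w)$ form a polyhedron whose right-hand side is affine in $(x,\mb w)$. By Hoffman's bound, $v=(V_N^0)^{1/a}$ is Lipschitz on $\mc Z_N$. It vanishes when the forecast is constant and $x=x_f$.

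Let $v_k$ and $l_k$ be the values of $v$ and of the stage cost at time $k$. Let $o_k=\max_i|w(i)-w_f|$ for the forecast $\mb w(k)$, and let $\Delta_k=|\Delta\mb w(k)|_\infty$ be the size of the revision that follows it. Shifting the optimal plan and appending the terminal input of Assumption~\ref{as:cost} gives $V_N^0(x^+;\tilde{\mb w})\le v_k^a-l_k$. Hence, for some $C\ge1$ depending on $N$,
\begin{equation*}
v_k\le C(l_k^{1/a}+o_k),\qquad v_{k+1}\le(v_k^a-l_k)^{1/a}+C\Delta_k .
\end{equation*}
If $o_k\le v_k/(2C)$, then $l_k\ge(v_k/(2C))^a$; otherwise $v_k<2Co_k$. In both cases
\begin{equation*}
v_{k+1}\le\gamma v_k+2Co_k+C\Delta_k,\qquad\gamma=\bigl(1-(2C)^{-a}\bigr)^{1/a}.
\end{equation*}
For $i\le N-2$ we have
\begin{equation*}
w^+(i)-w_f^+=w(i+1)-w_f+\Delta w(i)-\Delta w(N-1).
\end{equation*}
It follows that $o_k\le2\sum_{j=k-N+1}^{k-1}\Delta_j$ for $k\ge N-1$. The claim holds with $C_N=(4CN/(1-\gamma))^a$. \qed

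\subsection{Proof of Theorem~\ref{thm:sharp}}

In this proof, subscripts on states, inputs and disturbances denote components, and time is written in parentheses.

\emph{Parameters.} We choose $v_0\in(0,1)$ and $v_1,\dots,v_\nu>0$ with
\begin{equation}\label{eq:v}
v_0+c_a\sum\nolimits_{j=1}^\nu v_j^a>1 .
\end{equation}
In case (A), take $v_1=\dots=v_\nu$ and $v_0=1-c_av_1^a/2$, with $v_1$ so small that $\sum_{j=0}^\nu v_j^a<r$. In case (P), take $v_j=r^*$ for $j\ge2$ and $v_0=r^*-c_av_1^a/2$, with $v_1$ so small that $v_0^a+v_1^a<r^a$. Here \eqref{eq:v} follows from \eqref{eq:rstar}. Define
\begin{gather*}
\gamma_j=\Bigl(\frac{(a-1)v_j}a\Bigr)^{a-1},\qquad\Sigma=\sum_{j=1}^\nu\gamma_j^{a/(a-1)},\\
\omega=v_0+\sum_{j=1}^\nu\gamma_jv_j .
\end{gather*}
The left-hand side of \eqref{eq:v} equals $\omega-\Sigma$, so $\omega-1>\Sigma$.

\emph{System.} The state is $(\xi,\zeta)\in\mbb R^{2\nu}$, the input is $(u_0,\dots,u_\nu)$, and
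\begin{align*}
\xi_1^+&=2\xi_\nu+u_0+w_1,&\xi_j^+&=\xi_{j-1},\\
\zeta_1^+&=u_0+\gamma_1u_1-w_2,&\zeta_j^+&=\zeta_{j-1}+\gamma_ju_j,
\end{align*}
for $2\le j\le\nu$, with $|w_1|\le1$ and $|w_2|\le\omega$. Assigning $\xi$ arbitrarily takes exactly $\nu$ steps, and $u_1,\dots,u_\nu$ can assign $\zeta$ in the last of them. The index is therefore $\nu$. The stage cost is
\begin{equation*}
\bar\ell=\sum_{j=0}^\nu|u_j|^a+\frac{|\zeta_\nu|^a}\mu+\mu\sum_{j<\nu}|\zeta_j|^a+\mu\sum_{j=1}^\nu|\xi_j|^a .
\end{equation*}
The constraints are $|u_0|\le1$ and a bound $R$ on the modulus of every other component. We take $\mu\in(0,1)$ small and then $R$ large, as required below, independently of $d$, $\delta$ and $N$. In particular $\mu R^a\ge1$, so that $b=1$.

The variables $\chi_i\triangleq\xi_\nu(i\nu)$ obey
\begin{equation}\label{eq:chi}
\chi_{i+1}=2\chi_i+u_0(i\nu)+w_1(i\nu),
\end{equation}
and the other residue classes of time obey the same recursion. When $w_1=0$, a component of $\xi$ outside $[-1,1]$ leads to divergence under all admissible inputs. The terminal set is bounded and control invariant. Hence every plan satisfies $|\xi_j|\le1$ at all times from which $w_1$ vanishes.

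\emph{Forecasts and reference plans.} We may assume $\delta\le v_0$. Choose integers $i_1$ and $J>i_1$ with $i_1\nu>d$ and $2^{i_1+1-J}<\delta$, and let $N>(J+1)\nu$. The forecast $\mb w$ has $w_2=\omega$ at times $0,\nu,\dots,J\nu$, and is otherwise zero. The forecast $\mb w^+$ adds $w_1=-\delta$ at absolute time $i_1\nu$. This gives statement~3.

For either forecast, set $u_0(i\nu)=v_0$ and $u_j(i\nu+j-1)=v_j$ for $0\le i\le J$ and $1\le j\le\nu$. Let all other inputs, and $\zeta(0)$, be zero. Then $\zeta_\nu\equiv0$ and $|\zeta_j|\le\omega$. Define $\chi_i$ backwards from $\chi_{J+1}=0$ by \eqref{eq:chi}, so that $\chi_i\in[-1,0]$, and keep the other residue classes at zero. The state vanishes from time $(J+1)\nu$. For large $R$ we thus obtain plans, on $[0,N)$ and $[1,N+1)$ respectively, with slack $\varepsilon=1-v_0$.

The states contribute at most $\mu\nu(1+\omega^a)$ to each stage cost. The inputs contribute at most $v_0^a+v_1^a,v_2^a,\dots,v_\nu^a$ at the successive times of each period. For small $\mu$, this gives \eqref{eq:P} in case (P), and \eqref{eq:A} with $H_0=r$ in case (A). This is statement~1.

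\emph{Eliminating $\zeta$.} Call the variables $u_j(t+j-1)$ and $\zeta_j(t+j)$, $1\le j\le\nu$, the \emph{diagonal} starting at $t$. If $0\le t<N-\nu$, they interact with the rest of the problem only through $u_0(t)-w_2(t)$. By homogeneity, their least total cost is $\pi_\mu|u_0(t)-w_2(t)|^a$, where
\begin{equation*}
\pi_\mu=\min_{u_1,\dots,u_\nu}\ \sum_{j=1}^\nu|u_j|^a+\frac{|\zeta_\nu|^a}\mu+\mu\sum_{j<\nu}|\zeta_j|^a
\end{equation*}
and $\zeta_j=1+\sum_{1\le i\le j}\gamma_iu_i$. The minimizer scales linearly with $u_0(t)-w_2(t)$, so it meets the constraints for large $R$.

Taking $u_1=-1/\gamma_1$ and the other inputs zero shows that $\pi_\mu\le\gamma_1^{-a}$. Hence $\zeta_\nu\to0$ at the minimizer as $\mu\to0$. H\"older's inequality gives $\pi_\mu\ge|1-\zeta_\nu|^a\Sigma^{1-a}$, so $\liminf_{\mu\to0}\pi_\mu\ge\Sigma^{1-a}$.

For $0\le i\le J$, the input $u=u_0(i\nu)$ and its optimized diagonal together cost
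\begin{equation*}
f(u)=|u|^a+\pi_\mu|u-\omega|^a,
\end{equation*}
a convex and continuously differentiable function. Since $\omega-1>\Sigma$, the number
\begin{equation*}
\phi\triangleq-f'(1)=a\bigl(\pi_\mu(\omega-1)^{a-1}-1\bigr)
\end{equation*}
has a positive lower limit as $\mu\to0$. Fix $\mu$ so that also $\mu\nu a<\phi/4$, and then fix $\kappa\in(0,\frac12)$ with $-f'(1-2\kappa)<3\phi/2$. The initial state $x$ has $\xi_\nu=-1+\kappa$, and all its other components are zero.

\emph{Excess cost.} Let $p^*$ be a plan for $\mb w$ of least cost over all initial states. From $x$, the inputs $u_0(i\nu)=\min\{1,-2\chi_i\}$, with $u_0=0$ at other times, bring $\xi$ to zero in a number of periods that depends only on $\kappa$. The components of $\xi$ in $p^*$ lie in $[-1,1]$. One further period therefore makes $\xi$ equal to its value in $p^*$, at a time $t_0$ that depends only on $\kappa$ and $\nu$.

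Use zero inputs on the diagonals that start before $t_0$, so that $|\zeta_j|\le1+\omega\le R$ on them. From $t_0$ on, copy $u_0$ and the new diagonals from $p^*$. If $N\ge t_0+\nu$, the two plans coincide from time $t_0+\nu$. Thus $h(x;\mb w)\le\beta\triangleq(t_0+\nu)\max_{\mbb Y}\bar\ell$, which is statement~2.

\emph{The optimal plan saturates.} Consider an optimal plan from $x$. Since $\chi_1\ge-1$, it has $u_0(0)\ge1-2\kappa$. Suppose that $u_0(i\nu)<1$ for some $1\le i\le J$. Increase $u_0(i\nu)$ by a small $\lambda>0$, decrease $u_0(0)$ by $2^{-i}\lambda$, and reoptimize the two diagonals. Then $\chi_l$ changes by $-2^{l-1-i}\lambda$ for $1\le l\le i$, and is unchanged for $l>i$. The end state is unchanged and the constraints still hold.

Each of $\chi_1,\dots,\chi_i$ appears in $\nu$ stage costs and has modulus at most $1$. The derivative of the cost at $\lambda=0$ is therefore at most
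\begin{equation*}
f'(u_0(i\nu))-2^{-i}f'(u_0(0))+\mu\nu a<-\phi+\tfrac34\phi+\tfrac14\phi=0 .
\end{equation*}
This contradicts optimality. Hence $u_0(i\nu)=1$ for $1\le i\le J$, and \eqref{eq:chi} gives $2^J(\chi_1+1)=\chi_{J+1}+1\le2$.

\emph{Loss of feasibility.} The number $\chi_1=\xi_1(1)$ is a component of $x^+$. Under $\mb w^+$, all admissible inputs give
\begin{equation*}
\chi_{i_1+1}+1\le2^{i_1}(\chi_1+1)-\delta\le2^{i_1+1-J}-\delta<0 .
\end{equation*}
Since $w_1$ vanishes after time $i_1\nu$, there is no plan from $x^+$ for $\mb w^+$. This is statement~4. \qed

\end{document}
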